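# A Converse to the Multiplicative Output Feedback Theorem for Square Plants with Vector Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative dynamic and static output feedback are known to define group actions on Chen–Fliess series. This paper inverts both actions for plants with $m$ inputs, $m$ outputs and a vector relative degree. The dynamic action is shown to be free, its orbits are characterized, and the feedback law is given explicitly in terms of the plant and the closed loop. The law can diverge even when both systems are locally convergent. Its worst Gevrey order then depends only on the relative degree. This order is exactly $2-1/(m+1)$ when all relative degrees equal one. It is $(1+o(1))R/\log_{m+1}\log R$ when all of them equal $R\to\infty$, with $m$ fixed. The static action, on proper plants of the same class, is also free, but there a locally convergent plant and closed loop force the law to converge.

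## 1. Introduction

This paper addresses two inverse problems for systems described by Chen–Fliess series (Fliess, 1981). No state space realization is assumed. In the first problem, a plant $y=F_c[u]$ is placed in the multiplicative dynamic feedback loop $u=v\,F_d[y]$. For additive feedback, the closed-loop series was constructed by Gray and Li (2005), and its local convergence was proved by Thitsa and Gray (2012). Gray and Ebrahimi-Fard (2017) treated single-input, single-output (SISO) affine feedback; see also Venkatesh (2024). For multivariable multiplicative feedback, Venkatesh (2022) gave a formula for the closed-loop series and proved that it defines an action of the shuffle group. Ebrahimi-Fard and Venkatesh (2023) added a Hopf algebraic method of computation and proved that class and relative degree are invariant in the SISO case. These results lead from the feedback law to the closed loop. They do not say which closed loops occur, or what a closed loop reveals about the law.

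Here the group action theorem is strengthened in that direction for square plants with a vector relative degree. In suitable coordinates, the action becomes multiplication by a diagonal matrix. This gives freeness, a description of the orbits, and a formula for the law. The main result concerns the regularity of the law. Every locally convergent plant of this class has locally convergent closed loops that only a divergent law can produce. The supremum of the Gevrey orders of such laws is $2-1/(m+1)$ in the generic case of relative degree one. For a common relative degree $R$ and fixed $m$, it is asymptotic to $R/\log_{m+1}\log R$. For unequal relative degrees it is determined up to a factor depending on $m$.

In the second problem, $F_d$ is replaced by a memoryless map and the plant is proper. The corresponding formula and group action are also due to Venkatesh (2022), following the additive theory of Venkatesh and Gray (2021). On the plants considered here, this action is free and no regularity is lost. This agrees with the commutative theory, where convergence of $f\circ\varphi$ implies that of $f$ if the analytic germ $\varphi$ is generically submersive (Eakin and Harris, 1977; see Belotto da Silva et al., 2020, for Gabrielov's rank theorem). The dynamic result measures how far that principle fails for Chen–Fliess series.

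Section 2 collects the required facts about interconnections and chains of integrators. Dynamic feedback is treated in Section 3 and static feedback in Section 4. The last section gives conclusions and open questions.

## 2. Preliminaries

Let $X=\{x_0,\ldots,x_m\}$ with $m\ge1$. Since the plants are square, the same alphabet serves for plants and laws. The coefficient of a word $\eta$ in a series $c$ is $(c,\eta)$, and this pairing is extended bilinearly. Juxtaposition denotes catenation and $⧢$ the shuffle product. The *order* of a series is the least length of a word in its support. A series is *proper* if its constant term is zero, and *purely improper* if every component has a nonzero constant term. Left shifts are defined by $(\eta^{-1}c,\xi)=(c,\eta\xi)$. Each $x_j^{-1}$ is a derivation of the shuffle product.

A series belongs to the class $G^\sigma$ if there are $K,M>0$ with
$$|(c,\eta)|\le KM^{|\eta|}(|\eta|!)^\sigma\qquad\text{for all }\eta .$$
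Its *Gevrey order* is the infimum of such $\sigma\ge0$. Series in $G^1$ are *locally convergent*, and they are closed under the shuffle product.

The *mass* of a linear combination is the sum of the moduli of its coefficients. For an integral, it is the total variation of the measure. The mass $\|p\|$ of a polynomial in $X$ is a submultiplicative norm.

Three classical estimates for a complex polynomial $f$ of degree at most $n$ will be used.

- **(P1)** $|f(t)|\le(2|t|)^n\max_{[-1,1]}|f|$ for real $|t|\ge1$.
- **(P2)** The coefficients of $f$ are at most $C^n\max_{[0,1]}|f|$ in modulus, with $C$ absolute.
- **(P3)** $|f(t)|\le|t|^n\max_{|\theta|=1}|f(\theta)|$ for complex $|t|\ge1$.

Standard facts about Lie series and Lyndon words can be found in Reutenauer (1993).

### 2.1 Chen–Fliess Series

The Chen–Fliess series of $c$ is $F_c[u](t,t_0)=\sum_\eta(c,\eta)E_\eta[u](t,t_0)$, where $E_\emptyset=1$, $u_0=1$ and
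$$E_{x_i\eta}[u](t,t_0)=\int_{t_0}^tu_i(\tau)E_\eta[u](\tau,t_0)\,d\tau .$$
The initial time is omitted when it is zero.

More generally, a *velocity* $a(t)$ is a piecewise continuous function whose values are complex Lie polynomials of bounded degree. Its *Chen series* solves $\dot Z=aZ$, $Z(0)=1$. The logarithm of $Z$ is a Lie series, and pairing with $Z$ turns shuffle products into products.

A velocity is *horizontal* if $a=\sum_ja_jx_j$. In that case the degree $j$ part of $Z$ has norm at most $L^j/j!$, where $L=\int\|a\|$ is the length of the path. If $a=x_0+\sum_iu_ix_i$, then $(Z,\eta)=E_\eta[u]$. Note that
$$(e^{\theta x_{i_1}}-1)\cdots(e^{\theta x_{i_n}}-1)=\theta^nx_{i_1}\cdots x_{i_n}+\text{longer words}.\tag{1}$$
Hence Chen series of horizontal polygonal paths span every truncation of the free algebra.

### 2.2 Interconnections of Chen–Fliess Series

It is convenient to describe all the composition products at once. Let $H=(H_{ij})_{0\le i,j\le m}$ be a matrix of series. Products and inverses of such matrices are taken over the shuffle algebra. Define a linear map $T_H$, acting entrywise on vectors and matrices, by the recursion
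$$(T_Hh,\emptyset)=(h,\emptyset),\qquad x_j^{-1}T_Hh=\sum_iH_{ij}⧢T_H(x_i^{-1}h).$$
Induction on word length shows that $T_H$ does not lower the order, that it is a shuffle homomorphism, and that
$$T_HT_{H'}=T_{(T_HH')H}.\tag{2}$$

The composition product $d\circ c$, which generates the cascade $F_d\circ F_c$, is $T_Hd$ for the matrix with zeroth column $(1,c_1,\ldots,c_m)$ and all other columns zero. The system $F_c[u\,F_g[u]]$ is generated by $T_{\operatorname{diag}(1,g)}c$. If $d$ is a commutative series in $m$ variables and $c$ is proper, the Wiener–Fliess product $d\,\hat\circ\,c$ is obtained by substituting $c$ into $d$ in the shuffle algebra.

The theorem to be inverted is the following.

**Theorem 2.1** (Venkatesh, 2022). *Let $c\in\mathbb R^m\langle\langle X\rangle\rangle$. For purely improper $d\in\mathbb R^m\langle\langle X\rangle\rangle$, the closed-loop series $c\,\check@\,d$ is the unique solution $c'$ of*
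$$c'=T_{\operatorname{diag}(1,\,d\circ c')}\,c .$$
*This defines an action of the shuffle group of purely improper series. If $c$ is proper and $d$ is a purely improper commutative series, the same equation with $d\,\hat\circ\,c'$ defines the static closed loop $c\,\bar@\,d$. This is an action of the group of such series under the Cauchy product.*

Let $\mathcal H$ be the set of matrices with zeroth row $(1,0,\ldots,0)$ and invertible constant term. For $H\in\mathcal H$, the recursion and (2) give
$$T_H(x_0h)=x_0T_Hh,\qquad T_H(d\circ c)=d\circ T_Hc.\tag{3}$$
On the lowest homogeneous part of a series, $T_H$ acts by an invertible linear substitution of letters. Thus $T_H$ is bijective. Put $\hat H=T_H^{-1}H\in\mathcal H$. By (2),
$$T_H^{-1}=T_{\hat H^{-1}},\qquad H=(T_{\hat H^{-1}})^{-1}\hat H,\tag{4}$$
so $\hat H$ determines $H$.

The next lemma is a routine majorant estimate, in the spirit of Thitsa and Gray (2012).

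**Lemma 2.1.** *Let $H$ be locally convergent and $\sigma\ge1$. Then $T_H$ preserves $G^\sigma$. If $H\in\mathcal H$, then $H^{-1}$ is locally convergent and $T_H^{-1}$ preserves $G^\sigma$.*

*Proof:* Consider a family of series $f$ with heights $|f|\in\mathbb N_0$ such that $|(f,\emptyset)|\le KM^{|f|}(|f|!)^\sigma$, where $K,M\ge1$. Suppose each $x_j^{-1}f$ is a signed sum of at most $A$ shuffle products. Suppose each of these products consists of one member of height at most $|f|+1$ and at most two members of height zero.

Give a product of members the weight $\prod KM^{|f|}(|f|!)^\sigma$ and the size $\sum(|f|+1)$. One shift turns a product of weight $\omega$ and size $p$ into products of size at most $p+3$ and total weight at most $AK^2Mp^\sigma\omega$. The weight bounds the constant term. Thus the coefficients of length $n$ are bounded by $\omega(AK^2M)^n\prod_{j<n}(p+3j)^\sigma$, and every member lies in $G^\sigma$.

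Apply this to three families.

1. For $h\in G^\sigma$, take the series $\eta^{-1}H_{ij}$ and $T_H(\eta^{-1}h)$, with height $|\eta|$.
2. For $J=H^{-1}$ and $\sigma=1$, take the $\eta^{-1}H_{ij}$ with height $|\eta|$ and the $J_{ij}$ with height zero. Here $x_j^{-1}J=-J(x_j^{-1}H)J$.
3. Take $T_H^{-1}(\eta^{-1}J_{ij})$ and $T_H^{-1}(\eta^{-1}h)$, with height $|\eta|$. Here (4) applies, with $\hat H^{-1}=T_H^{-1}J$. ∎

In particular, by (4), a matrix $H\in\mathcal H$ is locally convergent if and only if $\hat H$ is.

### 2.3 Vector Relative Degree and Chains of Integrators

A series $c\in\mathbb R^m\langle\langle X\rangle\rangle$ has *vector relative degree* $r=(r_1,\ldots,r_m)$, with $r_i\ge1$, if two conditions hold (cf. Gray et al., 2015).

- Every word in the support of $c_i$ is a power of $x_0$ or begins with $x_0^{r_i-1}$.
- The matrix $\big((c_i,x_0^{r_i-1}x_j)\big)_{1\le i,j\le m}$ is invertible.

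Throughout, $R=\max_ir_i$. For $\zeta=(\zeta_{ik})$, where $1\le i\le m$ and $0\le k<r_i$, put
$$b_i^\zeta=\sum_{k<r_i}\zeta_{ik}x_0^k+x_0^{r_i-1}x_i,\qquad b=b^0 .$$
By (3) and the identity $T_Hx_i=\sum_jx_jH_{ij}$, the series $c$ has vector relative degree $r$ exactly when
$$c=T_{H_c}b^\zeta\quad\text{for some }\zeta\text{ and some }H_c\in\mathcal H .$$
These data are unique, namely $\zeta_{ik}=(c_i,x_0^k)$ and $(H_c)_{ij}=(x_0^{r_i-1}x_j)^{-1}c_i$ for $i\ge1$. This is a multivariable form of the input-output feedback linearization of Gray and Ebrahimi-Fard (2017).

The series $b^\zeta$ is realized by the chain of integrators
$$\dot\zeta_{ik}=\zeta_{i,k+1}u_0\ \ (k<r_i-1),\qquad\dot\zeta_{i,r_i-1}=u_i,\qquad a=u_0\Big(x_0+\sum_i\zeta_{i0}x_i\Big),\tag{5}$$
whose output is recorded as a velocity $a$. States and inputs, including $u_0$, are allowed to be complex. Every state can be reached from $0$.

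If $P$ is a polynomial, then $P\circ b^\zeta$ is a polynomial of degree at most $(R+1)\deg P$, and it depends polynomially on $\zeta$. Define the transpose $\Phi_\zeta$ by $(P\circ b^\zeta,h)=(P,\Phi_\zeta h)$. Let $\pi_\zeta$ be the catenation homomorphism given by
$$\pi_\zeta(x_i)=\operatorname{ad}_{x_0}^{r_i}x_i\ \ (i\ge1),\qquad\pi_\zeta(x_0)=x_0-\sum_{i,k}\zeta_{ik}\operatorname{ad}_{x_0}^{r_i-k}x_i .$$
The following lemma shows how to insert a letter into the output of the chain.

**Lemma 2.2.** *Suppose an input steers (5) from $\zeta$ to $\zeta'$. Let $U$ and $Z$ be the terminal Chen series of $\sum_ju_jx_j$ and of $a$. Then, for every series $h$ and polynomial $\xi$,*
$$\Phi_\zeta(hU)=\Phi_{\zeta'}(h)Z,\qquad\Phi_\zeta(h\,\pi_\zeta(\xi))=\Phi_\zeta(h)\,\xi .$$
*In particular, $(d,\xi)=(d\circ b^\zeta,\pi_\zeta(\xi))$ for every series $d$.*

*Proof:* Along the trajectory, $(b_i^\zeta,U(t))=\zeta_{i0}(t)$. Differentiation and induction on $\deg P$ give $(P\circ b^\zeta,U)=(P,Z)$, that is, $\Phi_\zeta U=Z$. Concatenating inputs proves the first identity when $h$ is a horizontal Chen series. By (1), it holds for all $h$.

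Take $U=e^{tx_j}$ and differentiate at $t=0$. Regarding $\Phi(h)$ as a function of $\zeta$, one obtains $\Phi(hx_j)=L_j\Phi(h)$, where
$$L_0F=F\Big(x_0+\sum_i\zeta_{i0}x_i\Big)+\sum_{i,\ k<r_i-1}\zeta_{i,k+1}\partial_{ik}F,\qquad L_i=\partial_{i,r_i-1}.$$
The commutator $[\partial_{ik},L_0]$ equals $\partial_{i,k-1}$ for $k\ge1$, and it is right multiplication by $x_i$ for $k=0$. Therefore $\Phi(h\operatorname{ad}_{x_0}^{r_i-k}x_i)$ equals $\partial_{i,k-1}\Phi(h)$ for $1\le k\le r_i$, and it equals $\Phi(h)x_i$ for $k=0$. Together with the formula for $L_0$, this proves the second identity for letters. Iteration at the fixed state $\zeta$ proves it for words. The last assertion is the case $h=1$. ∎

## 3. Recovery of Multiplicative Dynamic Output Feedback

The first result describes the action in the coordinates $(r,\zeta,\hat H_c)$. By (4), these coordinates determine $c$.

**Theorem 3.1.** *Let $c\in\mathbb R^m\langle\langle X\rangle\rangle$ have vector relative degree $r$, and let $d$ be purely improper. Then $c\,\check@\,d$ has the same $r$ and $\zeta$ as $c$, and*
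$$\hat H_{c\check@d}=\hat H_c\operatorname{diag}(1,d\circ b^\zeta).\tag{6}$$
*The action is free on such plants. A series $c'$ lies in the orbit of $c$ if and only if it has the same $r$ and $\zeta$, the matrix $\hat H_c^{-1}\hat H_{c'}$ has the form $\operatorname{diag}(1,h)$, and $h=d\circ b^\zeta$ for the series*
$$d=\sum_{\xi\in X^*}(h,\pi_\zeta(\xi))\,\xi .\tag{7}$$
*This $d$ is then the unique law with $c\,\check@\,d=c'$.*

*Proof:* Put $c'=c\,\check@\,d$ and $\Delta=\operatorname{diag}(1,d\circ c')\in\mathcal H$. By (2),
$$c'=T_\Delta T_{H_c}b^\zeta=T_Hb^\zeta,\qquad H=(T_\Delta H_c)\Delta\in\mathcal H .$$
So $r$ and $\zeta$ are preserved and $H_{c'}=H$. Apply $T_H^{-1}=T_{H_c}^{-1}T_\Delta^{-1}$ to the two factors of $H$. The first becomes $\hat H_c$. By (3), the second becomes $\operatorname{diag}(1,d\circ b^\zeta)$. This proves (6). Lemma 2.2 then gives (7), and hence freeness.

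Conversely, suppose $c'$ satisfies the stated conditions. Then $\operatorname{diag}(1,h)$ is invertible, so $d$ is purely improper. By (6), $c\,\check@\,d$ and $c'$ have the same coordinates. ∎

Formula (7) reads coefficients of $d$ from longer words of $h$. The following example shows that this can destroy convergence.

**Example 3.1.** Let $m=1$ and $c=b=x_1$. For every series $h$,
$$([x_0,x_1]h)\circ b=x_0^2\big(x_1⧢(h\circ b)\big)-x_0\big(x_1⧢x_0(h\circ b)\big)=-x_0x_1x_0\,(h\circ b).$$
Thus $d=\sum_k(3k)!\,[x_0,x_1]^k$ has Gevrey order $3/2$, while $d\circ b=\sum_k(3k)!\,(-x_0x_1x_0)^k$ is locally convergent.

Let $\sigma(r)$ be the supremum of the Gevrey orders of the scalar series $d$ for which $d\circ b$ is locally convergent. The main result is as follows.

**Theorem 3.2.** *Let $c\in\mathbb R^m\langle\langle X\rangle\rangle$ be locally convergent with vector relative degree $r$. The supremum of the Gevrey orders of the purely improper laws $d$ for which $c\,\check@\,d$ is locally convergent equals $\sigma(r)$. It has the following properties.*

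*(i) For every $r$,*
$$2-\frac1{m+1}\le\sigma(r)\le1+\frac{mR}{m+1}.$$
*In particular, $\sigma(1,\ldots,1)=2-1/(m+1)$, and this order is attained.*

*(ii) For fixed $m$ and $R\to\infty$,*
$$\sigma(R,\ldots,R)=(1+o(1))\frac R{\log_{m+1}\log R}.$$

*(iii) For fixed $m$ and arbitrary $r$ with $R=\max_ir_i\to\infty$,*
$$(1-o(1))\frac R{\log_2\log R}\le\sigma(r)\le(1+o(1))\frac R{\log_{m+1}\log R}.$$

The proof is assembled in Section 3.3 from the lemmas below. The letter $C$ denotes constants that may change from line to line. They may depend on all fixed data, but not on the running degree $n$ or power $k$.

### 3.1 Lower Bounds

Call $y$ *admissible* if $y=F_b[u]$ on $[0,1]$ for a real input with $|u_i|\le1$. Divergent laws arise from polynomials whose powers are unusually small on admissible signals.

**Lemma 3.1.** *Let $P\ne0$ be a real homogeneous polynomial of degree $n_0\ge1$, and let $\nu>0$. Suppose that $|F_{P^k}[y](t)|\le C^kk^{-\nu k}$ for all $k\ge1$, all $t\le1$ and all admissible $y$. Then $d=\sum_{k\ge1}k^{\nu k}P^k$ has Gevrey order $\nu/n_0$, and $d\circ b$ is locally convergent.*

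*Proof:* The largest modulus of a coefficient of $P^k$ is the $k$th power of that of $P$. This gives the Gevrey order.

The polynomial $h=k^{\nu k}P^k\circ b$ is supported in lengths between $n_0k$ and $(R+1)n_0k$. It satisfies $|F_h[u](t)|\le C^k$ for $|u_i|\le1$ and $t\le1$. Replacing $u$ on $[0,t]$ by $u(\cdot/\theta)$ on $[0,\theta t]$ multiplies $E_\eta$ by $\theta^{|\eta|}$. By (P2), each homogeneous part $h_n$ therefore satisfies a bound of the same form.

For $v_1,\ldots,v_n\in\{x_0,x_0+x_1,\ldots,x_0+x_m\}$,
$$(h_n,v_1\cdots v_n)=n^n\big(h_n,(e^{v_1/n}-1)\cdots(e^{v_n/n}-1)\big).$$
The last pairing is a signed sum of $2^n$ values $F_{h_n}[u](t)$ with $|u_i|\le1$ and $t\le1$. Every word of length $n$ is a signed sum of at most $2^n$ products $v_1\cdots v_n$. Since $k\le n$, the coefficients of $h_n$ are bounded by $C^nn^n$. At most $n$ values of $k$ contribute to length $n$ in $d\circ b$, which completes the proof. ∎

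The first construction generalizes Example 3.1.

**Lemma 3.2.** *For every $r$, there is a series $d$ of Gevrey order $2-1/(m+1)$ with $d\circ b$ locally convergent.*

*Proof:* Let $P$ be the antisymmetrization of $x_0x_1\cdots x_m$. Then $F_{P^k}[y](t)$ is an integral over an ordered simplex of dimension $(m+1)k$. The integrand is a product of $k$ determinants, each with $m+1$ consecutive rows $(1,y(t_j))$.

The components of an admissible $y$ are $1$-Lipschitz. Subtracting one row from the others bounds a determinant by $m!\,\tau^m$, where $\tau$ is the length of its time window. The $k$ window lengths have sum at most $1$, so their product is at most $k^{-k}$. Thus
$$|F_{P^k}[y](t)|\le\frac{C^kk^{-mk}}{((m+1)k)!}.$$
Lemma 3.1 applies with $n_0=m+1$ and $\nu=2m+1$. ∎

For large relative degree, the determinant is replaced by an auxiliary polynomial. It is found by counting dimensions, as in the Thue–Siegel method of transcendence theory.

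**Lemma 3.3.** *For fixed $m$, $\sigma(R,\ldots,R)\ge(1-o(1))R/\log_{m+1}\log R$.*

*Proof:* Let $s$ be the least positive integer with $(m+1)^s\ge4s^2\log R$. Then $s\sim\log_{m+1}\log R$. Let $\lambda_1,\ldots,\lambda_p$ be the Lyndon words of length $s$. For large $R$,
$$p\ge\frac{(m+1)^s}{2s}\ge2s\log R .$$

Consider real polynomials $\Psi$ in variables $Y_{ji}$, where $1\le j\le B$ and $1\le i\le p$, that are homogeneous of degree $sp$ in each of the $B$ groups. Since $(p-1)!\le e(p/e)^p$, they form a space of dimension
$$\binom{sp+p-1}{p-1}^B\ge\left(\frac{(es)^p}{esp}\right)^B .$$

Put $v=B(s-2)p$. Require all partial derivatives of $\Psi$ of order less than $v$ to vanish at the points
$$Y_{ji}=E_{\lambda_i}[q](t_{j+1},t_j),$$
for all $t_1,\ldots,t_{B+1}$ and all polynomial signals $q$ of degree less than $R$.

There are at most $\binom{v+Bp}{Bp}\le(e(s-1))^{Bp}$ such derivatives. After substitution, each has degree at most $2s^2pR$ in every $t_j$. It has degree at most $Bs^2p$ in each of the $mR$ coefficients of $q$. The ratio of the number of linear conditions to the dimension is therefore at most
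$$(2s^2pR+1)(Bs^2p+1)^{mR}\Big[(1-1/s)^p\,esp\,(2s^2pR+1)\Big]^B .$$
The bracket is at most $3es^3p^2e^{-p/(2s)}$, which is less than $1$ for large $R$. For large $B$ the ratio is then less than $1$, so there is a solution $\Psi\ne0$. Fix such $B$ and $\Psi$.

Write $\lambda^\alpha$ for the shuffle monomial in $\lambda_1,\ldots,\lambda_p$ with exponent $\alpha$. Form $P$ from $\Psi$ by the linear substitution
$$\prod_{j,i}Y_{ji}^{\alpha_{ji}}\longmapsto\lambda^{\alpha_B}x_0\cdots\lambda^{\alpha_1}x_0 .$$
By Radford's theorem, Lyndon words are algebraically independent for the shuffle product. All the $\lambda^{\alpha_j}$ have the same degree $s^2p$. Hence $P\ne0$, and $P$ is homogeneous of degree $n_0=B(s^2p+1)$.

Now use the identity
$$F_{hx_0h'}[y](t,t')=\int_{t'}^tF_h[y](t,\tau)\,F_{h'}[y](\tau,t')\,d\tau .$$
It expresses $F_{P^k}[y](t)$ as an integral over $0\le t_1\le\cdots\le t_{kB}\le t_{kB+1}=t$. The integrand is a product of $k$ values $\Psi\big((E_{\lambda_i}[y](t_{j+1},t_j))_{j,i}\big)$, taken on consecutive windows.

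On a window of length $\tau$, an admissible $y$ is within $\tau^R$ of its Taylor polynomial of degree $R-1$. So the argument of $\Psi$ is bounded and lies within $C\tau^R$ of a zero of multiplicity at least $v$. The corresponding factor is at most $C\tau^{Rv}$, and the product is at most $C^kk^{-Rvk}$. Lemma 3.1 gives
$$\sigma(R,\ldots,R)\ge\frac{Rv}{n_0}=\frac{R(s-2)p}{s^2p+1}\sim\frac Rs .\qquad∎$$

### 3.2 Upper Bounds

In this subsection, $d$ is a scalar series with $d\circ b$ locally convergent. Let $P$ be the part of $d$ of length $n$, or the part of length $n$ with prescribed numbers $n_j$ of the letters $x_j$.

Composition with $b$ changes the letter counts $(n_0,n_1,\ldots,n_m)$ into $(n_0+\sum_ir_in_i,n_1,\ldots,n_m)$. This change is injective. So $P\circ b$ is a subseries of $d\circ b$ and obeys the same coefficient bound.

Let $U_0,\ldots,U_\ell$ be horizontal Chen series of total length at most a fixed $L$. Let $p_1,\ldots,p_\ell$ be polynomials whose degrees sum to at most $J$. Then
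$$|(P\circ b,\,U_0p_1U_1\cdots p_\ell U_\ell)|\le C^nn^J\prod_j\|p_j\| .\tag{8}$$
To see this, take the $p_j$ to be words of total length $J'\le J$. The degree $N$ part of the product has norm at most $L^{N-J'}/(N-J')!$. It contributes at most $KM^NL^{N-J'}N^{J'}$, and only $J'\le N\le(R+1)n$ occurs.

The first upper bound comes from making the most frequent letter of a word cheap to insert.

**Lemma 3.4.** *The series $d$ belongs to $G^{1+mR/(m+1)}$.*

*Proof:* Let $\xi$ be a word of length $n$, and let $P$ be the part of $d$ with the same letter counts. Choose $j$ with $n_j\ge n/(m+1)$.

If $j=0$, put $\zeta=0$ and $\xi'=\xi$. Otherwise, let $\zeta_{j0}=1$ be the only nonzero entry of $\zeta$, and form $\xi'$ by replacing each $x_j$ in $\xi$ with $x_0+x_j$. In the latter case $\pi_\zeta(x_0+x_j)=x_0$. In both cases $(P,\xi')=(d,\xi)$, and $\pi_\zeta(\xi')$ has norm at most $C^n$ and degree at most $n+R(n-n_j)$.

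Steer (5) from $0$ to $\zeta$ with a fixed input. By homogeneity and Lemma 2.2,
$$(d,\xi)=(P,\xi'Z)=(P\circ b,\pi_\zeta(\xi')U).$$
Now apply (8). ∎

For large $R$, the aim is to recover a word of length $n$ with only about $n/s$ insertions. They will be made along a polynomial path that nearly fills a ball of the free nilpotent group of step $s-1$.

Fix a large integer $s$, and let $\operatorname{pr}$ denote truncation to words of length less than $s$. Let $\mathfrak n$ be the space of complex Lie polynomials of degree less than $s$, and let $\Omega$ be its closed unit ball. Let $\mathfrak w$ be the span of the homogeneous Lie polynomials of degrees $s,\ldots,2s$. For a Chen series $g$, write
$$z(g)=\operatorname{pr}\log g\in\mathfrak n,\qquad w^g=g^{-1}wg .$$
Finally, put $\rho=e^{10s}$ and $\delta=(2\rho)^{-s^3}$.

The next lemma supplies the path. Its first step is a quantitative form of Chow's commutator argument.

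**Lemma 3.5.** *There is a horizontal velocity $a(t)$, polynomial in $t$ of degree less than $D$, with $\log D\le s^{O(1)}(m+1)^s$, whose Chen series $Z$ has the following properties. The implied constant depends only on $m$.*

*(a) The points $z(Z(t))$, $0\le t\le1$, lie in $\Omega$ and are $\delta$-dense in $\Omega$.*

*(b) $a_0(0)\ne0$.*

*(c) The functions $(Z(t),\eta)$, $|\eta|<2s^2$, are linearly independent.*

*Proof:* Call a quantity *moderate* if it is at most $\exp(s^{O(1)})$. The number $1/\delta$ is moderate. So is the Lipschitz constant of $\operatorname{pr}g\mapsto z(g)$ on the set $\|\operatorname{pr}g\|\le e^2$.

*Short connections.* Work modulo words of length $s$. Let $g\in\exp\mathfrak n$ satisfy $\|g-1\|\le\varepsilon^s$, where $\varepsilon\le1$. Put $|g|=\max_{j\ge1}(j!\,\|g_j\|)^{1/j}$, where $g_j$ is the degree $j$ part. This quantity is subadditive under products, and it is bounded by the length for horizontal Chen series. Also $|g|\le s\varepsilon$.

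The lowest nonconstant part $g_j$ is a Lie polynomial. By Dynkin's formula, it equals $j^{-1}\sum_\eta(g_j,\eta)[\eta]$, where $[\eta]$ is the iterated bracket of the letters of $\eta$. The corresponding iterated group commutator of the elements $e^{\theta x_i}$ has at most $2^{j+1}$ edges and equals $1+\theta^j[\eta]+\cdots$. Choose $\theta^j=-(g_j,\eta)/j$, so that $|\theta|\le|g|$. Multiplying by these commutators removes $g_j$ and increases $|g|$ by a factor of at most $1+2^{j+1}(m+1)^j$.

After fewer than $s$ rounds the product is $1$. Reversing the paths shows that $g$ is reached by a polygonal path with a moderate number of edges. Its length is at most a moderate multiple of $\varepsilon$.

*A dense path.* Since $\dim\mathfrak n\le(m+1)^s$, the ball $(1-\delta/2)\Omega$ has a $\delta/4$-net with at most $(9/\delta)^{2(m+1)^s}$ points. Starting at $0$, pass through this net by a sequence $z_j$ in the same ball, with steps of size at most $e^{-2}\varepsilon^s$. Then $\|e^{z_{j+1}}e^{-z_j}-1\|\le\varepsilon^s$, so consecutive points can be joined by short connections.

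For a suitable moderate $1/\varepsilon$, the $j$th connection stays within $\delta/16$ of $z_j$ and has length at most $1$. The resulting polygon has $E$ edges, where $\log E\le s^{O(1)}(m+1)^s$.

Traverse each edge in time $1/E$ with a tent-shaped speed. The velocity is then $4E^2$-Lipschitz. Its Bernstein polynomial of degree $D-1$ approximates it uniformly within $\varepsilon'=4E^2/\sqrt{D-1}$. If $\varepsilon'\le1$, this changes $\operatorname{pr}Z$ by at most $s(E+1)^s\varepsilon'$. For some $D$ of the stated size, $z(Z)$ therefore changes by at most $\delta/16$. Property (a) now holds with strict inequalities, so it survives small perturbations.

*Genericity.* Let $W$ be the number of words of length less than $2s^2$. It is moderate, so one may assume $D>W$. Conditions (b) and (c) are Zariski open in the coefficients of $a$. It remains to show that (c) can be satisfied in degree less than $D$.

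By (1), some polygonal path satisfies (c). Hence so does a polynomial velocity of unrestricted degree. The Wronskian of its $W$ functions is nonzero at some $t_0$. Equivalently, the series $Z^{(j)}(t_0)Z(t_0)^{-1}$, $j<W$, form a basis modulo words of length $2s^2$. These series depend only on the derivatives of the velocity of order less than $W$ at $t_0$. Replacing the velocity by its Taylor polynomial of degree $W-1$ thus preserves (c). ∎

The next identity compares a Chen series with the exponential of its truncated logarithm.

**Lemma 3.6.** *Let $g(t)$ be the Chen series of an $\mathfrak n$-valued velocity. Put $z=z(g(t))$ and $\kappa=e^{-z}g$. Then $\kappa(0)=1$ and*
$$\dot\kappa\kappa^{-1}=-\int_0^1\!\!\int_0^\theta w(\theta')^{\exp((1-\theta+\theta')z)}\,d\theta'\,d\theta ,$$
*where $w(\theta)\in\mathfrak w$ and $\|w(\theta)\|\le2\|z\|e^{2\|z\|}\|\dot z\|$.*

*Proof:* Put $v(\theta)=\operatorname{pr}e^{\theta\operatorname{ad}z}\dot z$ and $w(\theta)=(1-\operatorname{pr})[z,v(\theta)]$. Then $w(\theta)$ lies in $\mathfrak w$ and satisfies the stated bound. Moreover $dv/d\theta=[z,v]-w$, so
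$$v(\theta)-e^{\theta\operatorname{ad}z}\dot z=-\int_0^\theta e^{(\theta-\theta')\operatorname{ad}z}w(\theta')\,d\theta' .$$
Recall that $(\frac d{dt}e^z)e^{-z}=\int_0^1e^{\theta\operatorname{ad}z}\dot z\,d\theta$. Since $\operatorname{pr}g=\operatorname{pr}e^z$, the velocity of $g$ is the truncation $\int_0^1v(\theta)\,d\theta$ of this expression. Hence
$$\dot\kappa\kappa^{-1}=e^{-\operatorname{ad}z}\int_0^1\big(v(\theta)-e^{\theta\operatorname{ad}z}\dot z\big)\,d\theta ,$$
which is the claim. ∎

These two lemmas give the principal estimate.

**Lemma 3.7.** *With $s$ and $D$ as above,*
$$\sigma(r)\le(R+1)\Big(\frac1s+\frac1{s^2}\Big)+D+2 .$$

*Proof:* Let $n$ be large, let $P$ be the length $n$ part of $d$, and let $a$ and $Z$ be as in Lemma 3.5. Call each series $x_i^{Z(t)}$, with $0\le i\le m$ and $0\le t\le1$, an *insertion*.

*Step 1: products of insertions.* Choose $0<\varepsilon\le1$ such that $a_0\ne0$ on $[0,\varepsilon]$. On this interval, $a$ is the output of (5) for
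$$u_0=a_0,\qquad\zeta_{i0}=a_i/a_0,\qquad\zeta_{i,k+1}=\dot\zeta_{ik}/a_0,\qquad u_i=\dot\zeta_{i,r_i-1}.$$
Fix an input that steers $0$ to $\zeta(0)$, with input and output Chen series $U_*$ and $Z_*$. Define $Q(h)=(P,hZ_*)$. This functional agrees with $d$ on words of length $n$ and vanishes on longer words. Its arguments will therefore be computed modulo words longer than $n$.

The claim is that, for $\ell\le n$ and arbitrary $t_0,\ldots,t_\ell\in[0,1]$,
$$\big|Q\big(Z(t_0)\,x_{i_1}^{Z(t_1)}\cdots x_{i_\ell}^{Z(t_\ell)}\big)\big|\le C^nn^{(R+1)\ell+Dn}.\tag{9}$$

Suppose first that $\varepsilon\ge t_0\ge\cdots\ge t_\ell\ge t_{\ell+1}=0$. Let $U_j$ be the Chen series of the input on $[t_{j+1},t_j]$. By Lemma 2.2, the value of $Q$ in (9) equals
$$\big(P\circ b,\ U_0\,\pi_{\zeta(t_1)}(x_{i_1})\,U_1\cdots\pi_{\zeta(t_\ell)}(x_{i_\ell})\,U_\ell U_*\big).$$
By (8), it is bounded by $C^nn^{(R+1)\ell}$.

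This value of $Q$ is a polynomial in $(t_0,\ldots,t_\ell)$ of total degree at most $Dn$. The ordered simplex contains a cube of side $\varepsilon/(\ell+1)$. Apply (P1) along lines through the center of that cube. This extends the bound to $[0,1]^{\ell+1}$ at the cost of a factor $(4(\ell+1)/\varepsilon)^{Dn}$, which proves (9).

*Step 2: an auxiliary maximum.* For tuples $g=(g_0,\ldots,g_k)$ and $w=(w_1,\ldots,w_k)\in\mathfrak w^k$, write
$$\langle g\,|\,w\rangle=g_0\,w_1^{g_1}\cdots w_k^{g_k}.$$
This vanishes if $k>n/s$. Let
$$N=\max\big\{|Q\langle e^{z}\,|\,w\rangle|:\ k\ge0,\ z_j\in\Omega,\ \|w_j\|\le n^2\big\},$$
where $e^z=(e^{z_0},\ldots,e^{z_k})$. If the $z_j$ range over $\rho\Omega$ instead, the maximum is at most $\rho^nN$. This follows from (P3), applied to a common scalar factor of the $z_j$.

Let each $g_j$ be the endpoint of a path with $\mathfrak n$-valued velocity. Assume that along each path $z$ stays in $\rho\Omega$ and $\int\|\dot z\|\le C$. Write $g_j=e^{z_j}\kappa_j$, where $z_j=z(g_j)$.

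By Lemma 3.6 and Picard iteration, $\kappa_j^{\pm1}-1$ is an integral of products of elements $\tilde w^{\exp\tilde z}$ with $\tilde w\in\mathfrak w$, $\|\tilde w\|\le n^2$ and $\tilde z\in\rho\Omega$. Its mass is at most $e^{C/n^2}-1$. Furthermore,
$$\langle g\,|\,w\rangle=e^{z_0}\kappa_0\prod_{j=1}^k\kappa_j^{-1}w_j^{\exp z_j}\kappa_j$$
contains at most $2n+1$ factors $\kappa_j^{\pm1}$ when $k\le n/s$. Since $e^{(2n+1)C/n^2}-1\le1/4$ for large $n$,
$$|Q\langle g\,|\,w\rangle-Q\langle e^z\,|\,w\rangle|\le\rho^nN/4 .\tag{10}$$
If all the paths stay in $\Omega$, the same argument gives (10) with $1$ in place of $\rho$.

In particular, $|Q(g_0)|\le2\rho^nN$ for every horizontal path of length at most $1$. Taking $\theta=1/n$ in (1) gives
$$|(d,\xi)|\le C^nn^nN\qquad(|\xi|=n).\tag{11}$$

*Step 3: expansion about the dense path.* Choose $z_j$ and $w_j$ attaining $N$, with $k\le n/s$. By Lemma 3.5(a), there are $t_j$ with $\|z_j-z(Z(t_j))\|\le\delta$. Let $y_j(\theta)$, $0\le\theta\le1$, be the segment from $z(Z(t_j))$ to $z_j$. Put
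$$\alpha_j=\operatorname{pr}\Big(\big(\tfrac d{d\theta}e^{y_j}\big)e^{-y_j}\Big)\in\mathfrak n,\qquad\text{so that}\quad\|\alpha_j\|\le e^2\delta\le8\delta .$$
For $\mu\in\mathbb C$, let $\Gamma_j(\mu)$ be the terminal Chen series of $\mu\alpha_j$. Define $g_j(\mu)=\Gamma_j(\mu)Z(t_j)$ and the polynomial
$$f(\mu)=Q\langle g(\mu)\,|\,w\rangle=\sum_pf_p\mu^p .$$

For $\mu=1$, the path defining $g_j$ stays in $\Omega$ and ends at $z_j$. Hence $|f(1)|\ge3N/4$.

For $|\mu|\le1/\delta$, one has $\|\operatorname{pr}g\|\le e^9$ along each path. So $z$ stays in $\rho\Omega$, and $\int\|\dot z\|$ is bounded independently of $n$. By (10), $|f(\mu)|\le2\rho^nN$. Cauchy's estimate gives $|f_p|\le2\rho^nN\delta^p$. By the choice of $\delta$, the terms with $p>n/s^3$ have total modulus at most $4\cdot2^{-n}N\le N/4$. Therefore
$$N\le2\sum_{p\le n/s^3}|f_p| .\tag{12}$$

*Step 4: counting insertions.* Observe that
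$$g_0=Z(t_0)\,\Gamma_0^{Z(t_0)},\qquad w_j^{g_j}=(\Gamma_j^{-1}w_j\Gamma_j)^{Z(t_j)}.$$
Expand each $\Gamma_j^{\pm1}$ by Picard iteration. Then $f_p$ is an integral, of mass at most $e^{8\delta(2k+1)}\le C^n$, of values $Q(Z(t_0)\Pi)$. Here $\Pi$ is a product of the $k$ factors $w_j^{Z(t_j)}$ and of $p$ factors $v^{Z(t)}$ with $v\in\Omega$. Each factor of the second kind is a combination, of mass at most $1$, of products of fewer than $s$ insertions.

To treat the first kind, iterate $\frac d{dt}v^{Z}=[v,a]^{Z}$ to obtain
$$x_i^{Z(t)}=\sum_{\eta=x_{j_1}\cdots x_{j_l}}(Z(t),\eta)\,[\cdots[x_i,x_{j_1}],\ldots,x_{j_l}].$$
By Lemma 3.5(c), a fixed finite set of insertions spans the Lie series modulo words of length $2s^2$. Thus $w_j^{Z(t_j)}=w_j'+w_j''$, with the following properties.

- The series $w_j'$ has order at least $s$. It is a combination of single insertions, of mass at most $Cn^2$.
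- The series $w_j''=w_j^{Z(t_j)}-w_j'$ has order at least $2s^2$. It is a combination of products of at most $2s$ insertions, of mass at most $Cn^2$.

Expand $\Pi$ accordingly into $2^k$ terms. A term with $k'$ factors $w_j'$ and $k''$ factors $w_j''$ vanishes unless $sk'+2s^2k''\le n$. For $p\le n/s^3$, each surviving term is therefore a combination of products of at most
$$k'+2sk''+sp\le\frac ns+\frac n{s^2}$$
insertions. The total mass is at most $C^nn^{2k}\le C^nn^n$. By (9) and (12),
$$N\le C^nn^{[(R+1)(1/s+1/s^2)+D+1]\,n}.$$
Together with (11), this proves the lemma. ∎

### 3.3 Proof of Theorem 3.2

A series $c'$ with a vector relative degree is locally convergent if and only if $H_{c'}$ is. By Lemma 2.1, this holds if and only if $\hat H_{c'}$ is. The matrices $\hat H_c^{\pm1}$ are locally convergent. So (6) shows that $c\,\check@\,d$ is locally convergent exactly when $d\circ b^\zeta$ is.

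Let $S\in\mathcal H$ be the identity matrix with its zeroth column replaced by $(1,b^\zeta-b)$. By (2), $d\circ b^\zeta=(T_Sd)\circ b$. By Lemma 2.1, $T_S$ is a bijection of every class $G^\sigma$ with $\sigma\ge1$. The components of $d$ can be treated separately, and adding constants makes $d$ purely improper. Since $\sigma(r)>1$ by Lemma 3.2, the supremum in the theorem equals $\sigma(r)$.

Part (i) follows from Lemmas 3.2 and 3.4.

The lower bound in (ii) is Lemma 3.3. For the lower bound in (iii), apply that lemma to the two-letter alphabet $\{x_0,x_i\}$, where $r_i=R$.

For the upper bounds, write the estimate of Lemma 3.5 as $\log D\le s^A(m+1)^s$. Take the largest $s$ with $s^A(m+1)^s\le\frac12\log R$. Then $s\sim\log_{m+1}\log R$ and $D\le\sqrt R$. Lemma 3.7 gives $\sigma(r)\le(1+o(1))R/s$. ∎

Since the action is free and $\sigma(r)>1$, formal and convergent feedback equivalence differ for every plant of this class.

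**Corollary 3.1.** *Let $c\in\mathbb R^m\langle\langle X\rangle\rangle$ be locally convergent with a vector relative degree. Its orbit contains a locally convergent series that is not equal to $c\,\check@\,d$ for any locally convergent purely improper $d$.*

## 4. Recovery of Multiplicative Static Output Feedback

Now let $c$ be proper, so that $b^\zeta$ is proper. Let $d=\sum_\alpha d_\alpha y^\alpha$ be a commutative series in $m$ variables with coefficients in $\mathbb R^m$. The same coordinates describe the static action, but the conclusion about convergence is the opposite one.

**Theorem 4.1.** *Let $c\in\mathbb R^m\langle\langle X\rangle\rangle$ be proper with vector relative degree $r$, and let $d$ be a purely improper commutative series. Then $c\,\bar@\,d$ has the same $r$ and $\zeta$ as $c$, and*
$$\hat H_{c\bar@d}=\hat H_c\operatorname{diag}(1,d\,\hat\circ\,b^\zeta).$$
*The static action is free on such plants. If $c$ is locally convergent, then $c\,\bar@\,d$ is locally convergent if and only if $d$ converges near the origin.*

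*Proof:* The map $T_H$ is a shuffle homomorphism that does not lower the order. Hence $T_H(d\,\hat\circ\,b^\zeta)=d\,\hat\circ\,T_Hb^\zeta$. With this identity in place of (3), the proof of (6) gives the first assertion.

Put $h=d\,\hat\circ\,b^\zeta$. For commuting indeterminates $t,v_1,\ldots,v_m$, define
$$\varphi(t,v)=\Big(h,\ \exp\big(tx_0+\textstyle\sum_iv_ix_i\big)\Big).$$
This pairing turns shuffle products into products. Therefore
$$\varphi(t,v)=d\Big(\big(q_i(t)+t^{r_i-1}v_i/r_i!\big)_{i=1}^m\Big),\qquad q_i(t)=\sum_k\zeta_{ik}\frac{t^k}{k!}.$$
Since $q_i(0)=0$, comparison of coefficients yields
$$d_\alpha=\prod_i(r_i!)^{\alpha_i}\cdot\big[t^{\sum_i(r_i-1)\alpha_i}v^\alpha\big]\varphi ,\tag{13}$$
where the square brackets extract a coefficient. Thus $h$ determines $d$, and the action is free.

Let $c$ be locally convergent. As in Section 3.3, the closed loop is locally convergent exactly when $h$ is. If $h$ is locally convergent, the coefficients of $\varphi$ of total degree $n$ are bounded by $K(M(m+1))^n$. The monomial in (13) has degree at most $R|\alpha|$. Hence $|d_\alpha|\le KC^{|\alpha|}$, and $d$ converges.

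Conversely, the Wiener–Fliess product of a convergent commutative series with a proper locally convergent series is locally convergent (Venkatesh and Gray, 2021). So $h$ is locally convergent whenever $d$ converges. ∎

## 5. Conclusions and Future Work

For square plants with a vector relative degree, assumed proper in the static case, both multiplicative feedback actions are free and can be inverted explicitly. A static law inherits convergence from the plant and the closed loop. A dynamic law inherits only a Gevrey bound. The optimal order was found exactly for relative degree one, and asymptotically for a large common relative degree.

The exact value of $\sigma(r)$ for a given $r$ with $R\ge2$ remains open. For instance, in the SISO case Theorem 3.2 gives only $3/2\le\sigma(2)\le2$. Nonsquare plants and plants without a vector relative degree also remain to be treated.
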